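# The Worst-Case Error of Variational Bayes for Mixing Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how overconfident the variational posterior for the mixing coefficients of $m$ known densities can be after $n$ observations, and which data are worst. The error is the Kullback–Leibler divergence from the exact posterior, which here is also the logarithm of the largest ratio of variational to exact density for the coefficients. For a symmetric Dirichlet prior with parameter $\alpha\ge 1/2$ we find the maximum error in closed form for every $n$ and $m$, and prove that it is attained exactly when the components agree at every observation. For $\alpha<1/2$ this characterisation fails. The maximum is then approached, as $n$ grows, by revealing the label of one observation from each component, and its constant term jumps at $\alpha=1/2$. We determine the maximum to within $o(1)$ for every Dirichlet prior, and show that the Jeffreys prior is asymptotically the unique worst one. Finally, we prove that for all priors and data the error is at most $m/2+m\log(2+\sqrt{n/m})$.

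## 1 Introduction

Variational Bayes [1] replaces the joint posterior of parameters and hidden labels by a product. For the mixing coefficients of known densities, Wang and Titterington [2] proved that the resulting posterior is asymptotically centred correctly but has too small a covariance matrix; general results of this kind are given in [3, 4]. They identified disjoint supports as the best case, and observed numerically that the discrepancy is large when the components nearly coincide. Their theory cannot locate the worst case, because the Fisher information vanishes as the components merge and the limiting ratio of variances becomes infinite.

At a fixed sample size, the best earlier result known to us is that of Zhong, Mukherjee and Sen [5]. It is stated for latent Dirichlet allocation with known topics, in which each document follows the present model. They bound the Kullback–Leibler error by $Cm\log(2+n/m)$, where the unspecified constant $C$ depends on an upper bound for the prior parameters. They also obtain the lower bound $(m/5)\log(2+n/m)$ for identical components under the Jeffreys prior, when $n/m$ is large enough. This gives the order of the worst error, but not its value or the data that produce it.

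In this paper we study the extremal problem itself. For symmetric priors with $\alpha\ge1/2$ we solve it exactly, which shows in particular that the example in [5] is a true maximiser. For an arbitrary fixed prior we solve it to within $o(1)$, and find that the extremal data change when a prior parameter falls below $1/2$. We then give an explicit bound that is free of the prior and is sharp when $m$ and $n/m$ are large.

Thresholds in the Dirichlet parameter are known to decide whether variational Bayes empties redundant components [6–8], and the value $1/2$ has this role in latent Dirichlet allocation [9]. The same mechanism lies behind our threshold, although those papers concern samples from a fixed distribution rather than extremal data.

## 2 The model and the variational error

Let $p_1,\dots,p_m$ be known densities, with $m\ge2$. The data $Y=(y_1,\dots,y_n)$ are modelled as a sample from $\sum_s\theta_sp_s$, with hidden labels $S$. The vector $\Theta=(\theta_1,\dots,\theta_m)'$ lies in the probability simplex $\mathcal T$, whose relative interior is $\mathcal T^\circ$. It has the Dirichlet prior $\mathcal D(a)$, with all $a_s>0$. We write
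$$A=\sum_s a_s,\qquad N=n+A,\qquad B(a)=\frac{\prod_s\Gamma(a_s)}{\Gamma(\sum_s a_s)}.$$
For vectors, $x^c$ means $\prod_s x_s^{c_s}$, with $0^0=1$, and scalars are added componentwise. The unit vectors are $e_s$, their sum is $\mathbf 1$, and $\psi=\Gamma'/\Gamma$.

We make no assumption about how the data were actually generated. They enter only through the matrix $P$ with entries $p_{is}=p_s(y_i)$ and rows $P_i$, which may be any nonnegative $n\times m$ matrix without a zero row. We call $P$ *flat* if each row is constant, that is, if the components agree at every observation. The likelihood and the marginal likelihood are
$$L(x)=\prod_{i=1}^nP_ix,\qquad Z=\frac1{B(a)}\int_{\mathcal T}L(\Theta)\,\Theta^{a-1}d\Theta,$$
where $d\Theta=d\theta_1\cdots d\theta_{m-1}$.

Variational Bayes minimises $\mathrm{KL}\{q\,\|\,p(S,\Theta|Y)\}$ over products $q(S)q(\Theta)$. As in [2], it is enough to consider independent labels with probabilities $r_{is}$, where $r_{is}=0$ if $p_{is}=0$, together with
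$$q_r(\Theta)\sim\mathcal D(a+\nu),\qquad \nu_s=\sum_ir_{is}.$$
The divergence is then $\log Z-F(r)$, where
$$F(r)=\sum_{i,s}r_{is}\log\frac{p_{is}}{r_{is}}+\log\frac{B(a+\nu)}{B(a)}.\tag{1}$$
With $F^*=\max_rF(r)$, we define the *error* and the *worst-case error* by
$$K_a(P)=\log Z-F^*,\qquad W_n(a)=\sup_PK_a(P).$$
Multiplying a row of $P$ by a positive constant does not change $K_a(P)$.

For $x\ge0$ with $L(x)>0$, let $r(x)$ have entries $p_{is}x_s/P_ix$. If $\nu$ is its vector of column sums, then (1) gives
$$e^{F(r(x))}=\frac{L(x)}{x^\nu}\,\frac{B(a+\nu)}{B(a)}.\tag{2}$$
The usual iteration replaces $r$ by $r(\phi)$, where $\phi\in\mathcal T^\circ$ and $\phi_s\propto e^{\psi(a_s+\nu_s)}$. It never decreases $F$, and every maximiser of $F$ is a fixed point.

The next observation explains why $K_a(P)$ measures overconfidence. It restates the description of variational Bayes as a pointwise bound on the integrand, given by Minka and Lafferty [10].

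**Proposition 1.** *If $r$ maximises $F$, then*
$$\max_{\Theta\in\mathcal T^\circ}\frac{q_r(\Theta)}{p(\Theta|Y)}=e^{K_a(P)}.$$

*Proof.* Write $r=r(\phi)$. By (2),
$$\frac{q_r(\Theta)}{p(\Theta|Y)}=\frac{ZB(a)\Theta^\nu}{B(a+\nu)L(\Theta)}=e^{K_a(P)}\prod_{i=1}^n\frac{\prod_s(\theta_s/\phi_s)^{r_{is}}}{\sum_sr_{is}\theta_s/\phi_s}.$$
Each factor in the product is a geometric mean divided by the corresponding arithmetic mean. It is therefore at most 1, with equality at $\Theta=\phi$. $\square$

Thus $e^{W_n(a)}$ is the supremum of the factors by which variational Bayes can overstate the posterior probability of a set of parameter values. For two normal densities with the same mean and covariance matrices $\Sigma_1\le\Sigma_2$, the largest ratio is $(\det\Sigma_2/\det\Sigma_1)^{1/2}$. Hence $e^{K_a(P)}$ is a finite-sample counterpart of the covariance comparison in [2].

## 3 The exact worst case for symmetric priors

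In this section we determine $W_n(\alpha\mathbf 1)$ for $\alpha\ge1/2$. Put
$$\Delta_n(\alpha)=\log\frac{\Gamma(m\alpha+n)\,\Gamma(\alpha)^m}{m^n\,\Gamma(m\alpha)\,\Gamma(\alpha+n/m)^m}.$$

**Theorem 1.** *Let $a=\alpha\mathbf 1$, with $\alpha>0$.*

*(i) Every $P$ satisfies $K_a(P)\le\Delta_n(\alpha)$, and the inequality is strict unless $P$ is flat.*

*(ii) If $\psi(\alpha+n/m)\ge\log(n/m)$, then flat matrices give equality, so that $W_n(a)=\Delta_n(\alpha)$. This condition holds for all $n$ and $m$ when $\alpha\ge1/2$.*

The proof evaluates $F$ at a point that is usually not the variational solution, namely the posterior mode in softmax coordinates (compare MacKay [11]). For $x>0$ and a positive vector $c$, define
$$k(x)=x\log x-x-\log\Gamma(x),\qquad \kappa(c)=\sum_sk(c_s)-k\Big(\sum_sc_s\Big).$$
Then
$$\log B(c)=\sum_sc_s\log\frac{c_s}{\sum_jc_j}-\kappa(c),\tag{3}$$
and consequently
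$$\Delta_n(\alpha)=\kappa\big((\alpha+n/m)\mathbf 1\big)-\kappa(\alpha\mathbf 1).\tag{4}$$
The facts about the gamma function that we need are listed as (G1)–(G3) in Appendix A. By (G1), for $t\in\mathcal T^\circ$,
$$\kappa(Nt)\le\frac{m-1}2\log\frac N{2\pi}+\frac12\sum_s\log t_s+\frac1{12N},\tag{5}$$
and the difference between the two sides tends to zero as $N\to\infty$ with $t$ fixed.

Finally, let $\Theta\in\mathcal T^\circ$, let $\nu$ be the column sums of $r(\Theta)$, and put $t=(a+\nu)/N$. Then (2) and (3) give
$$F(r(\Theta))=\log\frac{L(\Theta)\Theta^a}{B(a)}+N\sum_st_s\log\frac{t_s}{\theta_s}-\kappa(Nt).\tag{6}$$

**Lemma 1.** *For any $a$ and $P$, let $\hat\Theta$ maximise $L(\Theta)\Theta^a$ over $\mathcal T$. Then*
$$\log Z-F(r(\hat\Theta))\le\kappa(N\hat\Theta)-\kappa(a),$$
*with equality if and only if $P$ is flat.*

*Proof.* The maximiser lies in $\mathcal T^\circ$. If $\hat\nu$ denotes the column sums of $r(\hat\Theta)$, the Lagrange condition says that $(a_s+\hat\nu_s)/\hat\theta_s$ does not depend on $s$. Hence $a+\hat\nu=N\hat\Theta$, and (6) becomes
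$$F(r(\hat\Theta))=\log\frac{L(\hat\Theta)\hat\Theta^a}{B(a)}-\kappa(N\hat\Theta).\tag{7}$$

Put $u_i(\Theta)=P_i\Theta/P_i\hat\Theta-1$ and $\lambda_s=a_s/\hat\theta_s$. On $\mathcal T$ we have
$$\sum_iu_i(\Theta)=\sum_s\frac{\hat\nu_s\theta_s}{\hat\theta_s}-n=A-\lambda'\Theta.\tag{8}$$
Since $1+u\le e^u$, and $z^Ae^{-z}$ is largest at $z=A$,
$$\frac{L(\Theta)}{L(\hat\Theta)}=\prod_i\{1+u_i(\Theta)\}\le e^{A-\lambda'\Theta}\le\Big(\frac A{\lambda'\Theta}\Big)^A.\tag{9}$$
Substituting $x=z\Theta$ in $\int_{x>0}x^{a-1}e^{-\lambda'x}dx=\lambda^{-a}\prod_s\Gamma(a_s)$ gives the classical identity
$$\frac1{B(a)}\int_{\mathcal T}(\lambda'\Theta)^{-A}\Theta^{a-1}d\Theta=\lambda^{-a}.$$
Integrating (9) against the prior and using (3), we obtain
$$Z\le L(\hat\Theta)\hat\Theta^aA^Aa^{-a}=\frac{L(\hat\Theta)\hat\Theta^a}{B(a)}\,e^{-\kappa(a)}.\tag{10}$$
Together with (7), this proves the inequality.

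Equality requires every $u_i$ to vanish identically, which means that $P$ is flat. Conversely, if $P$ is flat then (8) gives $\lambda'\Theta=A$, so both inequalities in (9) are equalities. $\square$

Inequality (10) can also be deduced from the bound of Perrault et al. [12, Theorem 3.3] on the cumulant generating function of a Dirichlet process, which they prove by superadditivity.

*Proof of Theorem 1.* By (G1), $k$ is concave, so $\kappa(N\hat\Theta)\le\kappa(N\mathbf 1/m)$. Part (i) follows from Lemma 1 and (4).

For (ii), take $p_{is}=1$ for all $i$ and $s$. Then $\hat\Theta=\mathbf 1/m$, and Lemma 1 gives $\log Z-F(r(\hat\Theta))=\Delta_n(\alpha)$. It remains to show that $r(\hat\Theta)$, all of whose entries equal $1/m$, maximises $F$. Concavity of entropy gives
$$-\sum_{i,s}r_{is}\log r_{is}\le-\sum_s\nu_s\log(\nu_s/n),\tag{11}$$
with equality when the rows of $r$ coincide. It therefore suffices to show that, subject to $\sum_s\nu_s=n$, the sum $\sum_sf(\nu_s)$ is largest when every $\nu_s$ equals $\rho=n/m$, where
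$$f(x)=\log\Gamma(\alpha+x)-x\log x+x.$$

We have $f'(x)=\psi(\alpha+x)-\log x$, and $c=e^{f'(\rho)}\ge1$ by assumption. The difference $f'(x)-f'(\rho)$ has the sign of $e^{\psi(\alpha+x)}-cx$. This function vanishes at $\rho$, and it is strictly decreasing by (G2). Hence
$$f(x)\le f(\rho)+f'(\rho)(x-\rho)\qquad(x\ge0),$$
and summing over the components proves the claim.

Lastly, (G2) gives $e^{\psi(\alpha+\rho)}>\rho+\alpha-1/2$, so the condition in (ii) holds whenever $\alpha\ge1/2$. $\square$

*Remark 1.* The guarantee in (i) does not require global maximisation of $F$. The point $\hat\Theta$ maximises a strictly concave function, namely $\log\{L(\Theta)\Theta^a\}$. If the usual iteration is started at $r(\hat\Theta)$, every iterate has divergence at most $\Delta_n(\alpha)$, for any $\alpha>0$.

## 4 The asymptotic worst case for a general prior

We now fix $m$ and $a$ and let $n$ grow. When $a=\alpha\mathbf 1$ with $\alpha<1/2$, flat matrices cease to be extremal. Indeed, assigning every observation to the first component shows that a flat matrix has
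$$K_a(P)\le\log\frac{B(a)}{B(a+ne_1)}=(m-1)\alpha\log n+O(1).\tag{12}$$

A larger error results if no component can be emptied. An observation at which only $p_s$ is positive has a known label, and corresponds to a row $e_s'$. If $P$ consists of such a row together with a matrix $\tilde P$, then
$$K_a(P)=K_{a+e_s}(\tilde P),\tag{13}$$
because $Z$ and $e^F$ for the first problem are both $B(a+e_s)/B(a)$ times their values for the second. Take one labelled observation from each component, and let the other rows be constant. By (13) and Theorem 1, for all $\alpha>0$ and $n>m$,
$$\Delta_{n-m}(\alpha+1)\le W_n(\alpha\mathbf 1)\le\Delta_n(\alpha).\tag{14}$$
By (4), the difference between these bounds does not depend on $n$. Both are $\frac{m-1}2\log n+O(1)$, which eventually exceeds (12) if $\alpha<1/2$.

To find the constant term, we define, for vectors $b$ with all $b_s\ge1/2$,
$$C(b)=\sup_{\xi\in\mathbb R^m}\frac{\int_{\mathcal T}e^{\xi'\Theta}\,\Theta^{b-1}d\Theta}{\max_{\Theta\in\mathcal T}e^{\xi'\Theta}\,\Theta^{b-1/2}}.\tag{15}$$
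This is finite, since $C(b)\le\int_{\mathcal T}\Theta^{-1/2}d\Theta=\pi^{m/2}/\Gamma(m/2)$.

**Theorem 2.** *Let $J=\{s:a_s<1/2\}$ and $b=a+\sum_{s\in J}e_s$. As $n\to\infty$,*
$$W_n(a)=\frac{m-1}2\log\frac n{2\pi}+\log C(b)+o(1).$$
*Moreover, suppose that $W_n(a)-K_a(P^{(n)})$ is bounded along a sequence of matrices $P^{(n)}$. Then, for each $s\in J$, one can choose a row of $P^{(n)}$ which, when scaled to have sum 1, tends to $e_s'$.*

We need two lower bounds on $F^*$ that hold for all data.

**Lemma 2.** *For every $P$ and every $\Theta\in\mathcal T^\circ$, with $\theta_{\min}=\min_s\theta_s$,*
$$F^*\ge\log\frac{L(\Theta)\Theta^{a-1/2}}{B(a)}-\frac{m-1}2\log\frac N{2\pi}-\frac1{N\theta_{\min}^2}.\tag{16}$$
*If $\eta=(\mathbf 1-e_s)/(m-1)$ is the centre of the face $\theta_s=0$, then*
$$e^{F^*}\ge c\,L(\eta)\,n^{-a_s-(m-2)/2},\tag{17}$$
*where $c>0$ depends only on $a$.*

*Proof.* In (6), put $d=\sum_s|t_s-\theta_s|$. By Pinsker's inequality the middle term is at least $Nd^2/2$. Also $\sum_s\log t_s\le\sum_s\log\theta_s+d/\theta_{\min}$. Now (16) follows from (5), because
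$$\frac{Nd^2}2-\frac d{2\theta_{\min}}-\frac1{12N}\ge-\frac1{8N\theta_{\min}^2}-\frac1{12N}\ge-\frac1{N\theta_{\min}^2}.$$
Note that (16) also holds trivially for a model with one component.

For (17) we may assume that $L(\eta)>0$, so that deleting column $s$ leaves no zero row. When $\nu_s=0$, the value of $F$ equals its value in the model without component $s$, plus
$$\log\frac{\Gamma(N-a_s)\Gamma(A)}{\Gamma(N)\Gamma(A-a_s)}=-a_s\log n+O(1).$$
Applying (16) to the smaller model at $\eta$ gives (17). $\square$

*Proof of Theorem 2.* We begin with the lower bound. By (13), $W_{n+|J|}(a)\ge W_n(b)$, so we may work with the prior $\mathcal D(b)$. Fix $\xi$ and take $p_{is}=e^{\xi_s/n}$ for all $i$. Then $L(\Theta)\to e^{\xi'\Theta}$ uniformly on $\mathcal T$, so $B(b)Z$ tends to the numerator in (15). By (11), (G3) and Stirling's formula, uniformly in $r$,
$$\begin{aligned}
B(b)e^{F(r)}&\le e^{\xi'\nu/n}\,n^n\nu^{-\nu}B(b+\nu)\\
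&\le e^{\xi'\nu/n}\,\frac{(2\pi)^{m/2}n^ne^{-n}}{\Gamma(n+\sum_sb_s)}\,(b+\nu)^{b-1/2}\\
&=\{1+o(1)\}\Big(\frac{2\pi}n\Big)^{(m-1)/2}e^{\xi'\nu/n}\Big(\frac{b+\nu}n\Big)^{b-1/2}.
\end{aligned}$$
The exponents $b_s-1/2$ are nonnegative. By uniform continuity, the product of the last two factors is at most the denominator in (15) plus $o(1)$. Since $\xi$ is arbitrary, the lower bound follows.

For the remaining assertions, consider any sequence of matrices with
$$K_a(P)\ge\tfrac{m-1}2\log n-O(1),\tag{18}$$
where we suppress the index $n$. By the lower bound, this covers every sequence whose error is within a bounded distance of $W_n(a)$, which is finite by Lemma 1 and (5). Scale the rows so that $P_i\hat\Theta=1$. Then $L(\hat\Theta)=1$, and (9) gives $L\le e^A$ on $\mathcal T$ and $Z\le e^A$.

*Step 1: the mode stays away from the boundary.* Lemma 1, (5) and (18) show that $\sum_s\log\hat\theta_s$ is bounded below. Hence $\hat\theta_s\ge\delta$ for all $s$ and some $\delta>0$ independent of $n$. It follows that $p_{is}\le1/\delta$ and that $\lambda$ is bounded. By (18) and (16) applied at $\hat\Theta$, the quantity $\log Z=K_a(P)+F^*$ is also bounded below.

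*Step 2: the information in the data is bounded.* Put $v_i=P_i'-\mathbf 1$, so that $u_i(\Theta)=v_i'\Theta$ on $\mathcal T$, and put $V=\sum_iv_iv_i'$. By (8),
$$\log L(\Theta)=A-\lambda'\Theta-\sum_ig(u_i(\Theta)),\qquad g(u)=u-\log(1+u).$$
Since $g''(u)=(1+u)^{-2}$ and $1+u_i\le1/\delta$, we have $g(u_i)\ge\delta^2u_i^2/2$. Therefore
$$L(\Theta)\le\exp(A-\delta^2\,\Theta'V\Theta/2).$$

Suppose that $\operatorname{tr}V\to\infty$ along a subsequence. Along a further subsequence, $V/\operatorname{tr}V$ converges to a nonzero positive semidefinite matrix. Its quadratic form is positive almost everywhere on $\mathcal T$, because $\mathcal T$ spans $\mathbb R^m$. Bounded convergence then gives $Z\to0$, contradicting Step 1. Hence $V$ is bounded.

We also have $g(u)\le u^2/(2\varepsilon^2)$ when $1+u\ge\varepsilon$ and $0<\varepsilon\le1$. So there are constants $c_\varepsilon$, independent of $n$ and $\Theta$, such that
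$$\min_iP_i\Theta\ge\varepsilon\quad\Longrightarrow\quad\log L(\Theta)\ge-c_\varepsilon.\tag{19}$$

*Step 3: labelled observations must appear.* Let $s\in J$, and let $\eta$ be the centre of the face $\theta_s=0$. By (17) and (18),
$$e^A\ge Z=e^{K_a(P)}e^{F^*}\ge c'L(\eta)\,n^{1/2-a_s}$$
for some $c'>0$. Hence $L(\eta)\to0$, and (19) forces $\min_iP_i\eta\to0$.

There is therefore an index $i(s)$, depending on $n$, with $p_{i(s),j}\to0$ for every $j\ne s$. Since $P_{i(s)}\hat\Theta=1$, we also have $p_{i(s),s}\hat\theta_s\to1$. This proves the last assertion of the theorem. It also shows that the indices $i(s)$, $s\in J$, are distinct for large $n$.

*Step 4: passage to the limit.* Choose a subsequence along which $K_a(P)-\frac{m-1}2\log n$ tends to its upper limit and $\hat\Theta$ converges. Write $L=L_1L_2$, where $L_1(\Theta)=\prod_{s\in J}P_{i(s)}\Theta$. By Step 3, $L_1$ converges to a positive multiple of $\Theta^{b-a}$.

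The function $\log L_2$ is concave. The row sums of $P$ are at least 1, so $P_i\Theta\ge\theta_{\min}$. By (19) and the bound $L\le e^A$, the sequence $\log L_2(\Theta)$ is bounded at each $\Theta\in\mathcal T^\circ$. A pointwise bounded sequence of concave functions on a relatively open convex set has a subsequence converging pointwise to a finite concave function [13, Theorem 10.9]. We may thus assume that
$$L(\Theta)\to e^{h(\Theta)}\Theta^{b-a}\qquad(\Theta\in\mathcal T^\circ),$$
with $h$ finite and concave. Bounded convergence and (16) give
$$B(a)Z\to\int_{\mathcal T}e^{h(\Theta)}\Theta^{b-1}d\Theta,\qquad \liminf\Big(\frac n{2\pi}\Big)^{(m-1)/2}B(a)e^{F^*}\ge M,\tag{20}$$
where $M=\sup_{\mathcal T^\circ}e^{h(\Theta)}\Theta^{b-1/2}>0$. Here $M$ is finite, because $e^{F^*}=Ze^{-K_a(P)}=O(n^{-(m-1)/2})$.

By the definition of $M$,
$$h(\Theta)\le\log M-\sum_s(b_s-\tfrac12)\log\theta_s\qquad(\Theta\in\mathcal T^\circ).$$
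The left side is concave and the right side is convex. Separating the hypograph of the first from the epigraph of the second gives an affine function between them, which on $\mathcal T$ can be written as $\xi'\Theta$. Then $e^{\xi'\Theta}\Theta^{b-1/2}\le M$, and so
$$\int_{\mathcal T}e^{h(\Theta)}\Theta^{b-1}d\Theta\le\int_{\mathcal T}e^{\xi'\Theta}\Theta^{b-1}d\Theta\le C(b)M.$$
With (20), this yields
$$\limsup\Big\{K_a(P)-\frac{m-1}2\log\frac n{2\pi}\Big\}\le\log C(b).$$
Choosing the matrices so that $K_a(P)\ge W_n(a)-1/n$ completes the proof. $\square$

For symmetric priors the constant is explicit.

**Corollary 1.** *Let $\beta=\alpha$ if $\alpha\ge1/2$, and $\beta=\alpha+1$ if $\alpha<1/2$. Then*
$$\lim_{n\to\infty}\Big(\frac{2\pi}n\Big)^{(m-1)/2}e^{W_n(\alpha\mathbf 1)}=m^{m(\beta-1/2)}\frac{\Gamma(\beta)^m}{\Gamma(m\beta)}.\tag{21}$$
*Flat matrices are extremal for every $n$ if and only if $\alpha\ge1/2$. For $\alpha<1/2$, the lower bound in (14) is exact to within $o(1)$. At $\alpha=1/2$, the limit (21) jumps upwards by the factor $\prod_{j=0}^{m-1}(1+2j/m)$.*

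*Proof.* By Theorem 2, the limit is $C(\beta\mathbf 1)$ both for the prior $\mathcal D(\alpha\mathbf 1)$ and for $\mathcal D(\beta\mathbf 1)$. By Theorem 1, (4) and the limit following (5),
$$W_n(\beta\mathbf 1)=\Delta_n(\beta)=\frac{m-1}2\log\frac n{2\pi}-\frac m2\log m-\kappa(\beta\mathbf 1)+o(1).$$
With (3), this gives (21) and the statement about (14). The statement about flat matrices follows from Theorem 1 and (12). The jump is the ratio of the values at $\beta=1/2$ and $\beta=3/2$, which is $\Gamma(3m/2)/\{(m/2)^m\Gamma(m/2)\}$. $\square$

**Corollary 2.** *Among all Dirichlet priors, the constant in Theorem 2 is largest for the Jeffreys prior $a=\mathbf 1/2$, and only for that prior. In that case*
$$W_n(a)=\frac{m-1}2\log\frac n{2\pi}+\log\frac{\pi^{m/2}}{\Gamma(m/2)}+o(1).\tag{22}$$

*Proof.* Formula (22) follows from (21), and its constant is the upper bound noted after (15).

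Suppose that $C(b)$ attains this bound. Let $G_\xi\le1$ be the function $e^{\xi'\Theta}\Theta^{b-1/2}$ divided by its maximum, so that $C(b)=\sup_\xi\int G_\xi(\Theta)\Theta^{-1/2}d\Theta$. Then $G_\xi\to1$ almost everywhere along some sequence of vectors $\xi$. Thus $\sum_s(b_s-1/2)\log\theta_s$ is an almost everywhere limit of affine functions, and so is affine on $\mathcal T^\circ$. This forces $b=\mathbf 1/2$, and hence $a=\mathbf 1/2$. $\square$

*Remark 2.* The right side of (22) is also the asymptotic minimax regret for coding $n$ symbols from an alphabet of size $m$; see Xie and Barron [14].

## 5 A bound for all priors and dimensions

The bound $\Delta_n(\alpha)$ diverges as $\alpha\to0$, and Theorem 2 keeps $m$ and $a$ fixed. In this section we remove both restrictions. The proof integrates an envelope of gamma densities, in the spirit of Shtarkov's normalised maximum likelihood [15].

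**Theorem 3.** *For all $n\ge1$ and $m\ge2$,*
$$\frac{m-1}2\log\frac{en}m\;\le\;\sup_aW_n(a)\;\le\;\frac m2+m\log\Big(2+\sqrt{\frac nm}\Big),$$
*where the supremum is over all Dirichlet priors.*

*Proof.* Fix $a$ and $P$, and put $R=e^{F^*}B(a)\Gamma(N)$. By (2), for every $x\ge0$,
$$L(x)\le R\prod_sH_s(x_s),\qquad H_s(z)=\sup_{w\ge0}\frac{z^w}{\Gamma(a_s+w)}.\tag{23}$$
We have $H_s(0)=1/\Gamma(a_s)$. If $z=e^{\psi(c)}$ with $c\ge a_s$, the supremum is attained at $w=c-a_s$, because $\log\Gamma$ is convex. In particular, for $z_s=e^{\psi(a_s+1)}$ we have $H_s(z_s)=z_s/\Gamma(a_s+1)$. By (G2), $z_s>a_s+1/2$.

The polynomial $L$ has nonnegative coefficients, so it is convex in each variable separately on $x\ge0$. Taking the coordinates in turn, we may therefore replace $H_s$ in (23) by its chord on $[0,z_s]$. Thus (23) remains valid with $H_s$ replaced by
$$\tilde H_s(z)=\begin{cases}1/\Gamma(a_s)+z/\Gamma(a_s+1),&0\le z\le z_s,\\ H_s(z),&z>z_s.\end{cases}$$

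For $z=e^{\psi(c)}>z_s$, (G2) gives $c<z+1/2$. Using $z^ce^{-z}\le c^ce^{-c}$ and (G1), we find
$$H_s(z)z^{a_s-1}e^{-z}=\frac{z^ce^{-z}}{z\,\Gamma(c)}\le\frac{e^{k(c)}}z\le\frac{\sqrt{z+1/2}}{z\sqrt{2\pi}}\le\frac1{\sqrt{2\pi(z-z_s)}},$$
where the last step uses $z_s>1/2$. Hence, for any $\tau>0$,
$$(1+\tau)^{a_s}\int_0^\infty\tilde H_s(z)z^{a_s-1}e^{-(1+\tau)z}dz\le1+\frac1{1+\tau}+\frac{(1+\tau)^{a_s}e^{-\tau z_s}}{\sqrt{2\tau}}\le2+\frac1{\sqrt{2\tau}}.$$
Since $L$ is homogeneous of degree $n$,
$$\int_{x>0}L(x)\,x^{a-1}e^{-(1+\tau)\sum_sx_s}dx=(1+\tau)^{-N}\,\Gamma(N)B(a)Z.$$
Combining these relations gives
$$e^{K_a(P)}\le(1+\tau)^n\Big(2+\frac1{\sqrt{2\tau}}\Big)^m,$$
and the choice $\tau=m/(2n)$ proves the upper bound.

For the lower bound take $a=\mathbf 1/2$, so that $N=n+m/2$. We have $k(1/2)=-\frac12\log(2\pi e)$. By Theorem 1, (4) and (G1),
$$W_n(a)\ge\frac m2+\frac{m-1}2\log\frac Nm-\frac{m^2}{12N}-\frac{\log2}2-\frac1{6m}.$$
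The result follows, because $\frac12\log2+\frac1{6m}<\frac12$ and
$$\frac{m-1}2\log\frac Nn\ge\frac{m(m-1)}{4N}\ge\frac{m^2}{12N}.\qquad\square$$

*Remark 3.* If $m\to\infty$ and $n/m\to\rho$, the two bounds divided by $m$ have limits $\frac12\log(e\rho)$ and $\frac12\log(e\rho)+\log(1+2/\sqrt\rho)$. Thus the coefficient of $\log\rho$ and the constant term for large $\rho$ are both optimal.

*Remark 4.* In latent Dirichlet allocation with $m$ known topics, the errors of different documents add. For $D$ documents with $n$ words in total, Theorem 3 and Jensen's inequality bound the error by
$$Dm\Big\{\frac12+\log\Big(2+\sqrt{\frac n{Dm}}\Big)\Big\}.$$
The same bound holds for the collapsed approximation, since integrating out $\Theta$ cannot increase the divergence. This sharpens both parts of [5, Theorem 1.1] and removes its condition on the prior.

## 6 Numerical illustration

For two components and $\alpha\ge1/2$, Theorem 1 and the duplication formula give
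$$e^{W_n(\alpha\mathbf 1)}=\frac{\Gamma(\alpha)}{\Gamma(\alpha+1/2)}\,\frac{\Gamma(\alpha+(n+1)/2)}{\Gamma(\alpha+n/2)}.$$
Table 1 lists some values. For example, with a uniform prior and 100 observations, no pair of densities and no data set can make the variational probability of an interval exceed 8.04 times its exact posterior probability.

**Table 1.** The largest possible ratio of variational to exact posterior density for $m=2$.

| | $n=10$ | $n=100$ | $n=1000$ |
|---|---|---|---|
| $\alpha=1/2$ | 4.06 | 12.56 | 39.64 |
| $\alpha=1$ | 2.71 | 8.04 | 25.25 |
| $\alpha=2$ | 1.96 | 5.41 | 16.85 |

By Corollary 1, the limit of $n^{-1/2}e^{W_n(\alpha\mathbf 1)}$ falls from 0.80 to 0.63 as $\alpha$ increases from 0 towards $1/2$. At $\alpha=1/2$ it doubles to $\sqrt{\pi/2}\approx1.25$, and it then falls again.

## 7 Conclusion

We have found the data on which variational Bayes for mixing coefficients is most overconfident. Under a symmetric prior with $\alpha\ge1/2$, indistinguishable components are the worst case at every sample size, and the error is $\Delta_n(\alpha)$. Under a sparser prior the approximation can reduce its error on such data by emptying components, so for large $n$ the worst data must contain an almost labelled observation from each component.

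For asymmetric priors, and for symmetric priors that fail the condition in Theorem 1(ii), we have determined the worst-case error to within $o(1)$ and bounded it for every $n$. Its exact finite-sample value in those cases remains open.

## Appendix A

We use the following classical facts about the gamma function.

**(G1)** The function $k$ is concave, and $k(x)=\frac12\log(x/2\pi)-\mu(x)$ with $0<\mu(x)<1/(12x)$.

**(G2)** The function $e^{\psi(x)}-x$ decreases strictly from $0$ to $-1/2$ on $(0,\infty)$.

**(G3)** If $\beta\ge1/2$ and $x\ge0$, then $\Gamma(\beta+x)\le\sqrt{2\pi}\,x^xe^{-x}(\beta+x)^{\beta-1/2}$.

The expansion in (G1) is Stirling's formula. The trapezoidal rule for the convex function $z^{-2}$ gives
$$\psi'(x)=\sum_{j\ge0}\frac1{(x+j)^2}>\frac1x+\frac1{2x^2},$$
so $k''(x)=1/x-\psi'(x)<0$.

For (G2), which may be compared with [16], put $\omega=(\psi')^2+\psi''$. The recurrence for $\psi$ gives
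$$\omega(x)-\omega(x+1)=\frac2{x^2}\Big\{\psi'(x)-\frac1x-\frac1{2x^2}\Big\}>0.$$
Since $\omega$ vanishes at infinity, it is positive, and so $e^\psi$ is strictly convex. The derivative of $e^\psi$ tends to 1 and is therefore less than 1 everywhere. The limits in (G2) follow from $\psi(0+)=-\infty$ and $\psi(x)=\log x-1/(2x)+O(x^{-2})$.

For (G3), the function $\log\Gamma(x+1/2)-x\log x+x$ has derivative $\psi(x+1/2)-\log x$, which is positive by (G2). Its limit at infinity is $\frac12\log2\pi$, and this proves the case $\beta=1/2$. The general case follows from
$$\log\frac{\Gamma(\beta+x)}{\Gamma(1/2+x)}\le(\beta-\tfrac12)\,\psi(\beta+x)\le(\beta-\tfrac12)\log(\beta+x).$$
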